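\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}

\title{Competition versus Cooperation among Leaders in a Symmetric Mean Field Game: A Short Proof of a Corrected Comparison Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
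This article revisits a theorem of Chu, Ng, Yam and Zheng on a scalar linear-quadratic mean field game with two symmetric leaders. Under sign conditions on the couplings and one of two technical conditions, the theorem gives a threshold in the initial data that decides whether the followers prefer the leaders to compete or to cooperate. We replace the comparison of matrix Riccati and Lyapunov equations in its proof by two integrations by parts. Under the first technical condition, this proves the theorem without its well-posedness assumptions, apart from the trivial case where the leaders' aggregate state vanishes. Under the second, the theorem is false as stated, and we give counterexamples. The same method proves a corrected version, in which the weights on the mean field in the followers' cost are non-negative, the mean field coefficient in their drift obeys an upper bound, and the bound on the horizon is read in normalized units.
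\end{abstract}

\section{Introduction}

A mean field game describes a large population through one representative agent and a consistency condition. In the linear-quadratic case, its equilibrium is given by Riccati equations; see Bensoussan et al.\ \cite{BSYY}. Ranking the costs of two such solutions is a separate problem. The loss that competing players inflict on themselves is studied by Ba\c{s}ar and Zhu \cite{BZ} for differential games, and by Cardaliaguet and Rainer \cite{CR} and Carmona et al.\ \cite{CGT} for mean field games. Chu, Ng, Yam and Zheng \cite{CNYZ} asked about a third party: is a community of followers better off when its two leaders compete, or when they cooperate?

Their main result \cite[Theorem 4.2]{CNYZ} answers this by a threshold rule for a scalar symmetric model. Besides sign conditions, it requires one of two alternatives, Conditions 4) and 5) of their Assumption 4.1. Its proof, the only one known to us, compares the blocks of matrix Riccati and Lyapunov equations through a chain of auxiliary differential equations. Under Condition 5) it also uses a comparison with sub-optimal controls.

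In this article, we take a shorter route. The followers respond to the leaders' aggregate state by a linear rule that is the same in both games. The two games differ only in how fast this state decays. The threshold rule therefore follows from the positivity of one deterministic bilinear form, and two integrations by parts make that positivity visible. No Lyapunov equation is needed, and the followers' feedback gains in the two games are never compared.

We do not prove the theorem exactly as stated in \cite{CNYZ}, because that statement is false. Leaving aside the trivial case where the aggregate state vanishes and the two costs coincide, our results are as follows.
\begin{itemize}
\item Under Condition 4), Theorem \ref{thm:main} proves all the assertions of \cite[Theorem 4.2]{CNYZ}. It does not need the two well-posedness assumptions made there.
\item Under Condition 5), Examples \ref{ex:1} and \ref{ex:2} satisfy every hypothesis of that theorem and violate its conclusion.
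\item Theorem \ref{thm:main} restores the conclusion under Condition 5), with its horizon bound read in normalized units (Remark \ref{rem:dictionary}), and an additional Condition 6) on the mean field coefficients. This covers the symmetric numerical examples of \cite{CNYZ}.
\end{itemize}

Several ingredients are borrowed. The ordering of the leaders' gains and the estimate \eqref{eq:psi} follow the ideas of \cite[Appendix C.2]{CNYZ}. The decoupling of linear forward-backward equations is classical; see Yong \cite{Yong}. The closest precedent we know for our two identities is \cite[Section 2.3]{CGT}, where an equilibrium cost is rewritten by integrating by parts against the Riccati equation. The new step is to split the mean field into two positive responses and to integrate by parts against the one that is subtracted. No result of \cite{CNYZ} is used in the proofs.

Section \ref{sec:setting} sets up the model and Section \ref{sec:sol} solves it. Section \ref{sec:compare} contains the comparison, Section \ref{sec:examples} the examples, and Section \ref{sec:conclusion} concludes. The proofs for Sections \ref{sec:sol} and \ref{sec:compare} are in the appendices.

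\section{Problem Setting}\label{sec:setting}

Fix $T>0$. Let $W^\alpha,W^\beta,W^1$ be real Wiener processes and $\eta_\alpha,\eta_\beta,\eta_1$ square-integrable real random variables, all independent. Let $\mathcal F^0$ be the filtration generated by $\eta_\alpha,\eta_\beta,W^\alpha,W^\beta$. For $\gamma\in\{\alpha,\beta\}$, write $\gamma'$ for the other index. The $\gamma$-leader chooses a square-integrable $\mathcal F^0$-progressive control $u_\gamma$, and has the state and cost
\begin{align*}
dX_\gamma&=(aX_\gamma+bX_{\gamma'}+u_\gamma)\,dt+\sigma_\gamma\,dW^\gamma,\qquad X_\gamma(0)=\eta_\gamma,\\
J_\gamma&=\E\Big[\int_0^T\big(q(X_\gamma-gX_{\gamma'})^2+u_\gamma^2\big)dt+\bar q\,(X_\gamma-\bar gX_{\gamma'})^2(T)\Big].
\end{align*}
Put $X:=X_\alpha+X_\beta$, $N:=\sigma_\alpha W^\alpha+\sigma_\beta W^\beta$ and $\sigma^2:=\sigma_\alpha^2+\sigma_\beta^2$. The representative follower also observes $\eta_1$ and $W^1$. Given $X$ and an $\mathcal F^0$-adapted mean field term $z$, the follower chooses a square-integrable control $u_1$, with
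\begin{align*}
dx_1&=(Ax_1+Bz+CX+u_1)\,dt+\sigma_1\,dW^1,\qquad x_1(0)=\eta_1,\\
J_1&=\E\Big[\int_0^T\big(Q(x_1-Fz-GX)^2+u_1^2\big)dt+\bar Q\,(x_1-\bar Fz-\bar GX)^2(T)\Big].
\end{align*}
All coefficients are real constants, with $q,Q>0$ and $\bar q,\bar Q\ge0$.

\begin{definition}[Nash and Pareto Games]
A pair $(u_\alpha,u_\beta)$ solves the Nash game $\cN$ if each $u_\gamma$ minimizes $J_\gamma$ given the process $u_{\gamma'}$. It solves the Pareto game $\cP$ if it minimizes $J_\alpha+J_\beta$.
\end{definition}

\begin{definition}[Mean Field Equilibrium]
Given $X$, a pair $(u_1,z)$ is an equilibrium if $u_1$ minimizes $J_1$ given $(X,z)$, and $z(t)=\E[x_1(t)\mid\mathcal F^0_t]$. We write $J_1^\cI$ for the equilibrium cost when the leaders play the game $\cI\in\{\cN,\cP\}$.
\end{definition}

\begin{remark}
This is Model $\mathbf b_0$ of \cite{CNYZ} after a change of units. Multiply the state, initial value and volatility of the $\beta$-leader there by $k$, so that our $X(0)$ is their $\eta_\alpha+k\eta_\beta$. Absorb the control coefficients into the controls, and scale the costs so that the controls have weight one. Both leaders' costs are scaled by the same factor, so neither game changes. Explicitly,
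\begin{gather*}
a=A_{\alpha\beta},\qquad (b,g,\bar g)=k(A_\beta,G_\beta,\bar G_\beta),\qquad (q,\bar q)=\frac{D_{\alpha\beta}^2}{R_\beta}(Q_\beta,\bar Q_\beta),\\
(Q,\bar Q)=\frac{E_1^2}{R_1}(Q_1,\bar Q_1),\qquad (A,B,C,F,\bar F,G,\bar G)=(A_1,B_1,C_1,F_1,\bar F_1,G_1,\bar G_1).
\end{gather*}
\end{remark}

\section{Constructions of Solutions}\label{sec:sol}

Set $f:=1-F$, $\bar f:=1-\bar F$, $h:=-G$ and $\bar h:=-\bar G$. The two results of this section are proved in Appendix \ref{app:sol}.

\subsection{Optimal Control for the Follower}

Suppose that $f,\bar f>0$, and consider
\begin{equation}\label{eq:P}
-P'=(2A+B)P-P^2+Qf,\qquad P(T)=\bar Q\bar f.
\end{equation}
The right-hand side has one negative root and one positive root $P_*$. As $t$ decreases, $P$ moves monotonically from $\bar Q\bar f\geq0$ towards $P_*$. Hence $P$ exists on $[0,T]$, and
\[
0<P\le U:=\max\{P_*,\bar Q\bar f\}\quad\text{on }[0,T).
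\]
We write $n:=A+B-P$.

\begin{proposition}\label{prop:follower}
Let $F,\bar F<1$, and let $dX=mX\,dt+dN$ for a continuous deterministic function $m$. Define $S$ by
\begin{equation}\label{eq:S}
-S'=(A-P+m)S+CP+Qh,\qquad S(T)=\bar Q\bar h.
\end{equation}
Then the followers have a unique equilibrium. It satisfies $dz=(nz+(C-S)X)\,dt$ with $z(0)=\E[\eta_1]$, and
\begin{equation}\label{eq:J}
J_1=c+\E\Big[\int_0^T\big(Q(fz+hX)^2+(Pz+SX)^2\big)dt+\bar Q(\bar fz+\bar hX)^2(T)\Big],
\end{equation}
where $c$ does not depend on $m$.
\end{proposition}

\subsection{Optimal Control for the Leaders}

\begin{proposition}\label{prop:leaders}
Let $|g|,|\bar g|<1$. Each game $\cI$ has a unique solution, and under it $dX=m^\cI X\,dt+dN$ for a continuous deterministic function $m^\cI\le a+b$. If moreover $(b,g,\bar q\bar g)\ne0$, and $\varepsilon\in\{1,-1\}$ satisfies $\varepsilon b\ge0$ and $\varepsilon g,\varepsilon\bar g\le0$, then
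\[
\varepsilon(m^\cN-m^\cP)>0\quad\text{on }[0,T).
\]
\end{proposition}

\section{Cooperation versus Competition}\label{sec:compare}

Throughout this section, $F,\bar F<1$ and $|g|,|\bar g|<1$. The proofs are in Appendix \ref{app:compare}.

\subsection{Cost Functional of the Follower}

An \emph{input} on $[s,T]$ is a pair $\omega=(z_s,x)\in\mathbb R\times C([s,T])$. It stands for an initial mean field and a deterministic path of the leaders' aggregate state. Its \emph{response} is the solution of
\begin{equation}\label{eq:response}
\begin{aligned}
-\theta'&=(A-P)\theta+(CP+Qh)x,&\qquad \theta(T)&=\bar Q\bar h\,x(T),\\
v'&=nv+Cx,& v(s)&=z_s,\\
w'&=nw+\theta,& w(s)&=0.
\end{aligned}
\end{equation}
From it we form
\begin{gather*}
z:=v-w,\qquad \zeta:=Pz+\theta,\qquad y:=fz+hx,\qquad \bar y:=(\bar fz+\bar hx)(T),\\
y_+:=fv+hx,\qquad \bar y_+:=(\bar fv+\bar hx)(T).
\end{gather*}
Thus $z$ is the direct response $v$, less the correction $w$ that the followers make in anticipation of $x$. All these quantities are linear in $\omega$, and none of the equations involves the game. By \eqref{eq:P} and \eqref{eq:response},
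\begin{equation}\label{eq:zeta}
-\zeta'=A\zeta+Qy,\qquad \zeta(T)=\bar Q\bar y.
\end{equation}
Tildes will mark the quantities belonging to a second input $\tilde\omega$ on the same interval. Define the symmetric bilinear form
\[
\langle\omega,\tilde\omega\rangle:=\int_s^T(Qy\tilde y+\zeta\tilde\zeta)\,dt+\bar Q\,\bar y\,\tilde{\bar y}.
\]
The inputs that matter are $\omega_*:=(1,0)$ on $[0,T]$, and
\[
\omega_s^\cI:=(0,\Phi_s^\cI)\ \text{ on }[s,T],\qquad \Phi_s^\cI(t):=\exp\int_s^tm^\cI(r)\,dr.
\]

\begin{lemma}\label{lem:cost}
We have $J_1^\cN-J_1^\cP=c_0+c_1\,\E[\eta_1]\,\E[X(0)]$, where
\[
c_1:=2\langle\omega_*,\omega_0^\cN-\omega_0^\cP\rangle,\qquad
c_0:=\E[X(0)^2]\,D(0)+\sigma^2\int_0^TD(s)\,ds,
\]
and $D(s):=\langle\omega_s^\cN+\omega_s^\cP,\ \omega_s^\cN-\omega_s^\cP\rangle$.
\end{lemma}

The signs of $c_0$ and $c_1$ will be read from the next two identities.

\begin{lemma}\label{lem:parts}
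For all inputs $\omega,\tilde\omega$ on $[s,T]$,
\begin{align}
\langle\omega,\tilde\omega\rangle={}&\int_s^T\big(Qy\tilde y_++P\zeta\tilde v+(FQy-B\zeta)\tilde w\big)dt+\bar Q\bar y\big(\tilde{\bar y}_++\bar F\tilde w(T)\big),\label{eq:I}\\
\langle\omega,\omega\rangle={}&\int_s^TQ\big(y_+^2+(2F-1)y_+w+f^2w^2\big)dt\nonumber\\
&+\int_s^T\big(P^2(v^2+w^2)+Pv\theta-(B+P)Pvw-(B+2P)\theta w\big)dt\nonumber\\
&+\bar Q\big(\bar y_+^2+(2\bar F-1)\bar y_+w(T)+\bar f^2w(T)^2\big).\label{eq:II}
\end{align}
\end{lemma}

\subsection{Comparison in the Symmetric Model}

Let $\tilde A:=A+a+b$. Conditions 1)--5) below are numbered as in \cite[Assumption 4.1]{CNYZ}. Condition 6) is new.

\begin{assumption}\label{ass}
We have $\E[X(0)^2]+\sigma^2>0$ and Conditions 1)--3). In addition, either Condition 4) holds, or Conditions 5) and 6) both hold.
\begin{enumerate}[label=\arabic*)]
\item $F,\bar F<1$.
\item $|g|,|\bar g|<1$.
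\item $(b,g,\bar q\bar g)\neq0$ and $(C,G,\bar Q\bar G)\ne0$.
\item $B\le-2U$ and $F,\bar F\ge\frac12$.
\item $C\ne0$ and $\displaystyle\Big(\tilde A-\frac{QG}{C}\Big)^+\int_0^Te^{(U-\tilde A)t}\,dt\le1+\frac{\bar Q\bar G}{C}$.
\item $F,\bar F\ge0$ and $B\le FQ\min\{(1-F)/U,\ |G/C|\}$.
\end{enumerate}
\end{assumption}

In particular, Condition 6) holds whenever $F,\bar F\ge0$ and $B\le0$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, and that $\varepsilon,\kappa\in\{1,-1\}$ satisfy
\[
\varepsilon b\ge0,\quad \varepsilon g,\varepsilon\bar g\le0,\qquad \kappa C\ge0,\quad\kappa G,\kappa\bar G\le0.
\]
Then there is a constant $L>0$, not depending on $\eta_1$, such that
\[
\sgn\big(J_1^\cN-J_1^\cP\big)=\varepsilon\,\sgn\big(L+\kappa\,\E[\eta_1]\,\E[X(0)]\big).
\]
\end{theorem}

Statements 1)--4) of \cite[Theorem 4.2]{CNYZ}, each with its three sub-cases, correspond to $(\varepsilon,\kappa)=(1,1)$, $(1,-1)$, $(-1,1)$ and $(-1,-1)$.

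\begin{remark}\label{rem:dictionary}
We compare Assumption \ref{ass} with the hypotheses of \cite{CNYZ}.
\begin{enumerate}[label=(\alph*)]
\item The requirement $\E[X(0)^2]+\sigma^2>0$ is tacit there. It is necessary, since otherwise $X\equiv0$ and $J_1^\cN=J_1^\cP$.
\item Conditions 1), 3) and 4) are theirs, except that they ask for $B<-2U$. Their four statements assume $|G_\alpha|,|G_\beta|\le1$, and their Condition 2) makes one of these inequalities strict. Hence $g^2=G_\alpha G_\beta<1$, and likewise $\bar g^2<1$.
\item Put $\nu:=\tilde A-QG/C$, $\rho:=1+\bar Q\bar G/C$ and $\Delta:=U-\tilde A$. When $E_1^2=R_1$, their Condition 5) asks for $C\neq0$, $\rho\ge0$, and either $\nu\le0$ (their 5a) or
\[
T<\big|\log|1+\rho\Delta/\nu|\big|\big/|\Delta|\qquad\text{(their 5b)},
\]
with the bound read as $\rho/|\nu|$ if $\Delta=0$. Clearly 5a) implies our Condition 5). So does 5b), as follows. Let $\nu>0$. If $1+\rho\Delta/\nu>0$, the bound is the horizon at which Condition 5) becomes an equality. Otherwise $\Delta<0$ and $\nu/|\Delta|\le\rho$, so Condition 5) holds for every $T$.
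\item For general $E_1$ and $R_1$, their 5a) is unchanged, but their 5b) has $R_1U/E_1^2$ in place of our $U$. It therefore changes when the follower's cost is multiplied by a constant, although the game does not. It still implies our Condition 5) if $E_1^2\le R_1$. If $E_1^2>R_1$, we treat only the normalized form.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{The Symmetric Examples of Chu et al.}

The symmetric examples in \cite[Section 5]{CNYZ} have $a=-1$, $b=-g=\pm0.2$, $A=-1.2$, $B=F=0.2$, $C=-G=0.1$ and $Q=1$. The triple $(\bar Q,\bar F,\bar G)$ is $(0,0,0)$ or $(0.2,0.2,-0.1)$. Here $\tilde A\le-2<QG/C$ and $1+\bar Q\bar G/C\ge0.8$, which gives Condition 5). Since $U<0.32$, the bound in Condition 6) reads $B\le0.2$. Theorem \ref{thm:main} therefore applies.

\subsection{Counterexamples without Condition 6)}

Under Condition 5), the argument of \cite[Appendix C.2.3]{CNYZ} bounds the equilibrium cost by the cost of another feedback, with the mean field recomputed for that feedback. This is justified when $B=F=\bar F=0$. In general, however, an equilibrium is optimal only against deviations that leave the mean field fixed; compare \cite{CR,CGT}. We now show that the conclusion itself can fail.

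In both examples, $k=D_{\alpha\beta}=R_\beta=E_1=R_1=1$, so no change of units is involved. The volatilities are arbitrary, and
\begin{gather*}
a\le0,\qquad b=g=0,\qquad \bar g=-\tfrac12,\qquad q=\bar q=1,\qquad \eta_\alpha=\eta_\beta=1,\\
A=G=0,\qquad Qf=1,\qquad 0\le B<2,\qquad C>0,\qquad \bar G\le 0.
\end{gather*}
These signs are those of Statement 1) of \cite[Theorem 4.2]{CNYZ}, which asserts that $J_1^\cN>J_1^\cP$ whenever $\E[\eta_1]\geq0$. By Lemma \ref{lem:cost}, this fails for large $\E[\eta_1]$ if $c_1<0$.

Let $\lambda:=\sqrt{a^2+1}$. By \eqref{eq:Gamma} in Appendix \ref{app:sol}, both functions $m^\cI$ satisfy $m'+m^2=\lambda^2$. Hence both $\Phi_0^\cI$ solve $\Phi''=\lambda^2\Phi$ with $\Phi(0)=1$. Since $m^\cN(0)>m^\cP(0)$, their difference is a positive multiple of $\sinh\lambda t$. Thus $c_1$ has the sign of $\langle\omega_*,(0,\sinh\lambda t)\rangle$.

\begin{example}\label{ex:1}
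Take any $F<0$, and let
\[
a=B=\bar G=0,\qquad C=\tfrac12,\qquad \bar F=F/2,\qquad \bar Q\bar f=1,\qquad T=2+4/|F|.
\]
One instance is $F=-\frac12$, $\bar F=-\frac14$, $Q=\frac23$, $\bar Q=\frac45$ and $T=10$. Then $P\equiv1$, and the response to $\omega_*$ has $z=\zeta=Qy=e^{-t}$. For $\tilde\omega=(0,\tilde x)$, equations \eqref{eq:response} give
\[
(e^{-t}\tilde z)'=e^{-t}(C\tilde x-\tilde z-\tilde\zeta),\qquad e^{-t}\tilde\theta(t)=C\int_t^Te^{-r}\tilde x(r)\,dr.
\]
Since $f\tilde z+\tilde\zeta=\bar f(\tilde z+\tilde\zeta)+\bar F\tilde\theta$, we obtain
\[
\langle\omega_*,\tilde\omega\rangle=\int_0^Te^{-t}(f\tilde z+\tilde\zeta)\,dt+\bar fe^{-T}\tilde z(T)=C\int_0^T(\bar f+\bar Ft)\,e^{-t}\tilde x(t)\,dt.
\]
For $\tilde x=\sinh t$, this equals
\[
\frac{|F|}{8}\int_0^T\Big(\frac T2-t\Big)(1-e^{-2t})\,dt,
\]
which is negative because $1-e^{-2t}$ is strictly increasing. Hence $c_1<0$.
\end{example}

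The second example shows that assuming $F,\bar F\geq0$ is not enough.

\begin{example}\label{ex:2}
Take any $T>0$ and $F\le0\le B<2$ with $(F,B)\ne(0,0)$. Let $\bar Q=1$ and $\bar G=-C$. The function $\tilde x:=\sinh\lambda t/\sinh\lambda T$ satisfies $\tilde x(T)=1$, and it tends to zero in $L^1$ as $a\to-\infty$. By \eqref{eq:response}, we have the uniform limits $\tilde v\to0$, $\tilde\theta\to C\exp(-\int_t^TP)$ and $\tilde w\to w_\infty$, where $w_\infty>0$ on $(0,T]$. With $z=\exp\int_0^tn$, identity \eqref{eq:I} gives
\[
\langle\omega_*,(0,\tilde x)\rangle\longrightarrow\int_0^T(F-BP)\,z\,w_\infty\,dt+\bar f\,z(T)\big(C+\bar Fw_\infty(T)\big).
\]
The right-hand side is continuous in $\bar f\in[0,1]$ and negative at $\bar f=0$. Fix $\bar F\in(0,1)$ close to $1$, and then $a$ sufficiently negative. Then $c_1<0$. As $c_1$ is proportional to $C$, we may afterwards take $C>0$ as small as we wish.
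\end{example}

It remains to check the hypotheses of \cite[Theorem 4.2]{CNYZ}; in this paragraph, the assumptions and matrices are those of \cite{CNYZ}. Assumption 3.1 reads $B^2<4$ and $\bar Q\bar f\geq0$. Assumption 4.1 holds through Conditions 1)--3) and 5a), since $\tilde A=a\le0=QG/C$ and $\bar Q\bar G/C\in\{0,-1\}$. For Assumption 2, we verify Assumption 2A for both games with
\[
\Pi_1^\cI=0,\qquad \Pi_2^\cP=I_5,\qquad \Pi_2^\cN=(I_5\ \ 0).
\]
The quadratic form of $\mathbf\Lambda^\cI$ is then $|\mathbf x|^2+|\mathbf p|^2+\mathbf x^\top\mathbf H\mathbf p$ with $\mathbf x,\mathbf p\in\mathbb R^5$; the two extra adjoint coordinates of the Nash game do not appear. The matrix $\mathbf H$ is $\mathrm{diag}(0,0,-B,B,B)$ plus at most six entries equal to $\pm C$. So the form is non-negative if $B+\sqrt6\,C\le2$. Next, apart from off-diagonal entries $-\bar Q\bar G$, the matrix $\Pi_2^\cI\mathbf E^\cI$ is block diagonal. Its blocks are $\bar Q\bar fI_3$ and
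\[
\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}\ \text{ for }\cI=\cN,\qquad
\begin{pmatrix}5/4&1\\1&5/4\end{pmatrix}\ \text{ for }\cI=\cP,
\]
all positive definite. Both inequalities of Assumption 2A therefore hold in Example \ref{ex:1}, and in Example \ref{ex:2} when $C$ is small.

\section{Conclusion}\label{sec:conclusion}

In the symmetric model, the followers' preference between the two games is governed by a single bilinear form. Identity \eqref{eq:II} gives its sign under Condition 4), and shows where the constants $-2U$ and $\frac12$ come from. Identity \eqref{eq:I} gives its sign under Conditions 5) and 6). The examples show that Condition 6) cannot be relaxed to admit a fixed $F<0$ at $B=0$, or a fixed $B\in(0,2)$ at $F=0$, without restricting the other data. We do not claim that it is necessary for each individual model.

\begin{appendices}

\section{Proofs in Section \ref{sec:sol}}\label{app:sol}

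We use two standard facts. The first is that a scalar equation $-\phi'=\ell\phi+j$ has the solution
\begin{equation}\label{eq:sign}
\phi(t)=e^{\int_t^T\ell}\,\phi(T)+\int_t^Te^{\int_t^r\ell}\,j(r)\,dr.
\end{equation}
So $\phi\ge0$ if $\phi(T)\ge0$ and $j\ge0$. Also $\phi(t)>0$ for $t<T$ if, in addition, $\phi(T)>0$ or $j>0$ on $(t,T)$. The same rule applies to forward equations.

For the second, let $M$ denote a square-integrable martingale that is part of the solution and may change from line to line.

\begin{lemma}\label{lem:decouple}
Consider the following system, with continuous deterministic matrix coefficients and a given square-integrable $\mathbf x(0)$:
\[
d\mathbf x=(\mathsf A\mathbf x-\mathsf B\mathbf p)\,dt+\Sigma\,d\mathbf W,\qquad
-d\mathbf p=(\mathsf C\mathbf p+\mathsf D\mathbf x)\,dt-dM,\qquad \mathbf p(T)=\mathsf E\mathbf x(T).
\]
If $-\Pi'=\Pi\mathsf A+\mathsf C\Pi-\Pi\mathsf B\Pi+\mathsf D$, $\Pi(T)=\mathsf E$, has a solution on $[0,T]$, then the system has a unique solution, and $\mathbf p=\Pi\mathbf x$.
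\end{lemma}

\begin{proof}
Substituting $\mathbf p=\Pi\mathbf x$ gives a solution. For any solution, $\mathbf r:=\mathbf p-\Pi\mathbf x$ satisfies $-d\mathbf r=(\mathsf C-\Pi\mathsf B)\mathbf r\,dt-dM$ and $\mathbf r(T)=0$. An invertible integrating factor turns $\mathbf r$ into a martingale that vanishes at $T$. So $\mathbf r=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:follower}}

Let $\xi$ solve
\[
-d\xi=\big(A\xi+Q(x_1-Fz-GX)\big)dt-dM,\qquad \xi(T)=\bar Q(x_1-\bar Fz-\bar GX)(T).
\]
By It\^o's formula, the gradient of the convex functional $J_1$ is $2(u_1+\xi)$. So $u_1$ is optimal if and only if $u_1=-\xi$. In an equilibrium, put $\zeta(t):=\E[\xi(t)\mid\mathcal F^0_t]$, $\hat x:=x_1-z$ and $\hat\xi:=\xi-\zeta$. Conditioning splits the optimality system into
\begin{align*}
dz&=((A+B)z+CX-\zeta)\,dt,& -d\zeta&=(A\zeta+Q(fz+hX))\,dt-dM,\\
d\hat x&=(A\hat x-\hat\xi)\,dt+\sigma_1dW^1,& -d\hat\xi&=(A\hat\xi+Q\hat x)\,dt-dM.
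\end{align*}
The boundary values are $z(0)=\E[\eta_1]$, $\zeta(T)=\bar Q(\bar fz+\bar hX)(T)$, $\hat x(0)=\eta_1-\E[\eta_1]$ and $\hat\xi(T)=\bar Q\hat x(T)$.

Lemma \ref{lem:decouple} applies to the first line with the state $(X,z)$ and $\Pi=(S,P)$, and gives $\zeta=Pz+SX$. It applies to the second line with the solution of \eqref{eq:P} for $B=F=\bar F=0$. The pair $(\hat x,\hat\xi)$ is centred, is independent of $\mathcal F^0$, and does not involve $m$. Hence the sum of the two solutions is an equilibrium, and it is the only one. On expanding the squares in $J_1$, the cross terms vanish and \eqref{eq:J} follows. \qed

\subsection{Proof of Proposition \ref{prop:leaders}}

Let $p_\gamma$ and $r_\gamma$ solve
\begin{align*}
-dp_\gamma&=\big(ap_\gamma+br_\gamma+q(X_\gamma-gX_{\gamma'})\big)dt-dM,& p_\gamma(T)&=\bar q(X_\gamma-\bar gX_{\gamma'})(T),\\
-dr_\gamma&=\big(bp_\gamma+ar_\gamma-gq(X_\gamma-gX_{\gamma'})\big)dt-dM,& r_\gamma(T)&=-\bar g\,p_\gamma(T).
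\end{align*}
The gradients of $J_\gamma$ in $u_\gamma$ and $u_{\gamma'}$ are $2(u_\gamma+p_\gamma)$ and $2r_\gamma$. By convexity, the Nash game is equivalent to $u_\gamma=-p_\gamma$ for both $\gamma$, and the Pareto game to $u_\gamma=-p_\gamma-r_{\gamma'}$.

The sums $Y_\pm:=p_\alpha+p_\beta\pm(r_\alpha+r_\beta)$ satisfy
\begin{align*}
-dY_\pm&=\big((a\pm b)Y_\pm+q(1-g)(1\mp g)X\big)dt-dM,\\
Y_\pm(T)&=\bar q(1-\bar g)(1\mp\bar g)X(T).
\end{align*}
The drift of $X$ is $(a+b)X-\frac12(Y_++Y_-)$ in the Nash game and $(a+b)X-Y_+$ in the Pareto game. The Riccati equation of this system is
\[
-\Pi_\pm'=(a\pm b+m)\Pi_\pm+q(1-g)(1\mp g),\qquad \Pi_\pm(T)=\bar q(1-\bar g)(1\mp\bar g),
\]
where $m=m^\cI:=a+b-\Gamma^\cI$, with $\Gamma^\cN:=\frac12(\Pi^\cN_++\Pi^\cN_-)$ and $\Gamma^\cP:=\Pi^\cP_+$. As long as the solution exists, \eqref{eq:sign} gives $\Pi_\pm>0$ for $t<T$. Thus $m\le a+b$, and \eqref{eq:sign} then bounds $\Pi_\pm$ from above. So the solution exists on $[0,T]$, and Lemma \ref{lem:decouple} gives $dX=m^\cI X\,dt+dN$.

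The differences $X_\alpha-X_\beta$ and $p_\alpha-p_\beta\mp(r_\alpha-r_\beta)$ satisfy a system of the same form, with $(b,g,\bar g)$ replaced by $(-b,-g,-\bar g)$. Hence each game has exactly one solution.

Finally, the equations for $\Pi_\pm$ give
\begin{equation}\label{eq:Gamma}
\begin{aligned}
-(\Gamma^\cP)'&=2(a+b)\Gamma^\cP-(\Gamma^\cP)^2+q(1-g)^2,\\
-(\Gamma^\cN)'&=2(a+b)\Gamma^\cN-(\Gamma^\cN)^2+q(1-g)-b\,\Pi_-^\cN.
\end{aligned}
\end{equation}
So $\delta:=m^\cN-m^\cP=\Gamma^\cP-\Gamma^\cN$ solves
\[
-\delta'=(m^\cN+m^\cP)\delta+b\,\Pi_-^\cN-qg(1-g),\qquad \delta(T)=-\bar q\bar g(1-\bar g).
\]
By \eqref{eq:sign}, $\varepsilon\delta>0$ on $[0,T)$. \qed

\section{Proofs in Section \ref{sec:compare}}\label{app:compare}

\subsection{Proof of Lemma \ref{lem:cost}}

Fix $\cI$. Comparing \eqref{eq:S} with \eqref{eq:response}, we see that the input $\omega_s^\cI$ has $\theta=S\Phi_s^\cI$. So the pair $(x,z)$ of this input solves the noiseless system $x'=m^\cI x$, $z'=nz+(C-S)x$, started from $(1,0)$ at time $s$. The pair of $\omega_*$ solves the same system from $(0,1)$ at time $0$. Variation of constants and It\^o's isometry turn \eqref{eq:J} into
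\begin{align*}
J_1^\cI={}&c+\E[\eta_1]^2\langle\omega_*,\omega_*\rangle+2\,\E[\eta_1]\,\E[X(0)]\,\langle\omega_*,\omega_0^\cI\rangle\\
&+\E[X(0)^2]\,\langle\omega_0^\cI,\omega_0^\cI\rangle+\sigma^2\int_0^T\langle\omega_s^\cI,\omega_s^\cI\rangle\,ds.
\end{align*}
Subtracting the two expressions proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:parts}}

By \eqref{eq:response} and \eqref{eq:zeta},
\[
(\zeta\tilde w)'=\zeta(\tilde\theta-P\tilde w)-(Qy-B\zeta)\tilde w.
\]
Since $\tilde\zeta=P\tilde v+(\tilde\theta-P\tilde w)$ and $\tilde w(s)=0$, integration gives
\[
\int_s^T\zeta\tilde\zeta\,dt=\int_s^T\big(P\zeta\tilde v+(Qy-B\zeta)\tilde w\big)dt+\bar Q\bar y\,\tilde w(T).
\]
Together with $\tilde y=\tilde y_+-f\tilde w$ and $\tilde{\bar y}=\tilde{\bar y}_+-\bar f\tilde w(T)$, this is \eqref{eq:I}.

Similarly, \eqref{eq:P} gives $(Pw^2)'=2P\theta w-(Qf+P^2-BP)w^2$, so that
\[
0=\int_s^T\big((Qf+P^2-BP)w^2-2P\theta w\big)dt+\bar Q\bar f\,w(T)^2.
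\]
Add this to \eqref{eq:I} with $\tilde\omega=\omega$. Substituting $y=y_+-fw$, $\bar y=\bar y_+-\bar fw(T)$ and $\zeta=Pv-Pw+\theta$ gives \eqref{eq:II}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Replacing $(x_1,z,u_1)$ by its negative changes the signs of $C,G,\bar G$ and $\eta_1$. It preserves the costs and Assumption \ref{ass}. We may therefore take $\kappa=1$, that is, $C,h,\bar h\ge0$. Then \eqref{eq:response} shows that
\begin{equation}\label{eq:pos}
\theta,\ v,\ w,\ y_+,\ \bar y_+\ge0\quad\text{for every input with }z_s\ge0\text{ and }x\ge0.
\end{equation}
Fix $s<T$ and put $\tilde\omega:=\varepsilon(\omega_s^\cN-\omega_s^\cP)=(0,\tilde x)$. By Proposition \ref{prop:leaders}, $\tilde x>0$ on $(s,T]$. We claim that
\begin{equation}\label{eq:claim}
\langle\omega,\tilde\omega\rangle>0\quad\text{for }\omega=\omega_s^\cN,\ \omega_s^\cP,\text{ and also for }\omega=\omega_*\text{ if }s=0.
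\end{equation}
The claim gives $\varepsilon c_0>0$ and $\varepsilon c_1>0$ in Lemma \ref{lem:cost}. The theorem then follows with $L=c_0/c_1$.

\medskip
\noindent\underline{\textit{Case 1: Condition 4).}}
Since $0\le P\le U$, every coefficient in \eqref{eq:II} is non-negative. Polarizing \eqref{eq:II} and using \eqref{eq:pos}, we get
\[
\langle\omega,\tilde\omega\rangle\ge\int_s^TQy_+\tilde y_+\,dt+\bar Q\,\bar y_+\tilde{\bar y}_+.
\]
If $C>0$ or $h>0$, then $y_+$ and $\tilde y_+$ are positive on $(s,T]$. Otherwise $\bar Q\bar h>0$ by Condition 3), and the last term is positive. This proves \eqref{eq:claim}.

\medskip
\noindent\underline{\textit{Case 2: Conditions 5) and 6).}}
Here $C>0$. We first show that $\theta\le Cx$ for the inputs $\omega$ in \eqref{eq:claim}. For $\omega_*$, both sides vanish. For $\omega_s^\cI$, we have $\theta=Sx$, so we need $\psi:=C-S\ge0$. Since $S\ge0$ and $m^\cI\le a+b$, equation \eqref{eq:S} gives
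\[
-\psi'\ge(\tilde A-P)\psi-(C\tilde A+Qh).
\]
Integrating, and using $P\le U$ and Condition 5), we obtain
\begin{equation}\label{eq:psi}
e^{\int_t^T(P-\tilde A)}\,\psi(t)\ \ge\ C-\bar Q\bar h-(C\tilde A+Qh)^+\int_0^Te^{(U-\tilde A)r}\,dr\ \ge\ 0.
\end{equation}

Now $z'=nz+Cx-\theta$ gives $z\ge0$, and hence $y,\bar y\ge0$. Moreover,
\[
FQy-B\zeta=(FQf-BP)z+(FQhx-B\theta)\ge0.
\]
This is clear if $B\le0$. If $B>0$, it follows from $P\le U$, $\theta\le Cx$ and Condition 6). Thus \eqref{eq:I} and \eqref{eq:pos} give
\[
\langle\omega,\tilde\omega\rangle\ge\int_s^TP\zeta\tilde v\,dt.
\]
On $(s,T)$ we have $\tilde v>0$, because $C\tilde x>0$. We also have $\zeta=Pz>0$ for $\omega_*$, and $\zeta\ge\theta>0$ for $\omega_s^\cI$. This proves \eqref{eq:claim}. \qed

\end{appendices}

\end{document}
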